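\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[a4paper,margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator*{\av}{av}
\newcommand{\Hs}{\mathcal H}
\newcommand{\F}{\mathbb F}

\title{\textbf{Deterministic String Averaging Projection Methods with Nearly the
Randomized Rate on Ill-Conditioned Convex Feasibility Problems}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $M$ closed and convex subsets of a Hilbert space with linear regularity
constant $\kappa$. The known estimate for dynamic string averaging projection
methods requires at least order $M^2\kappa^2$ projections to halve the error,
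whereas random projections need $O(M\kappa^2)$. We construct a deterministic
periodic method, depending only on $M$, which needs
$O(M\kappa^2\log^2M)+M^{O(\log M)}$ projections for every such family. No choice
of strings and weights made in advance can do better than order $M\kappa^2$.
Hence the method is optimal in this class up to a factor $O(\log^2M)$ once
$\kappa$ exceeds a quasi-polynomial function of $M$. The additive term becomes
polynomial if an arbitrarily small power of $M$ is conceded in the main term. We
also prove an ergodic estimate without regularity and treat summable
perturbations.
\end{abstract}

\section{Introduction}

Let $C_i$, $i\in I:=\{1,\ldots,M\}$, be closed and convex subsets of a real
Hilbert space $\Hs$ with $C:=\bigcap_{i\in I}C_i\neq\emptyset$. The \emph{convex
feasibility problem} asks for a point of $C$. A \emph{dynamic string averaging
(SA) projection method} for this problem has the form
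\begin{equation}\label{eq:DSA}
x^0\in\Hs,\qquad x^{k+1}:=T_kx^k,\qquad
T_k:=\sum_{n=1}^{N_k}\omega_n^k\prod_{j\in J_n^k}P_{C_j},
\end{equation}
where each \emph{string} $J_n^k$ is a finite list of indices, repetitions being
allowed, and the weights $\omega_n^k>0$ add up to one. The strings and weights
form the \emph{control}. We call the control \emph{prescribed} if it depends
neither on the sets nor on $x^0$. String averaging goes back to \cite{CEH} and
its dynamic form to \cite{CZ}. It includes the cyclic, simultaneous and
block-iterative projection methods.

Suppose that the family is \emph{$\kappa$-linearly regular} over a ball which
contains the iterates, that is, $d(x,C)\leq\kappa\max_id(x,C_i)$ on this ball.
Bargetz, Reich and Zalas \cite[Theorem~9]{BRZ} proved that \eqref{eq:DSA} then
converges linearly with ratio $(1-\omega/(2ms\kappa^2))^{1/(2s)}$, provided the
weights are at least $\omega$, the strings have length at most $m$, and any $s$
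consecutive iterations involve all the sets. Such $s$ iterations contain at least
$M$ and at most $ms/\omega$ projections. Therefore, whatever the control, this
estimate requires at least order $M^2\kappa^2$ projections to halve the error.
The same holds for all the estimates collected in \cite[Table~1]{BRZ}, the best
of which come from \cite{BT,KRZ}.

Random controls do better. Define the proximity function $f$ and a second
regularity constant $\mu$ by
\begin{equation}\label{eq:mu}
f(x):=\frac1M\sum_{i\in I}d(x,C_i)^2,\qquad d(x,C)^2\leq\mu^2f(x).
\end{equation}
For a $\kappa$-linearly regular family one may take $\mu^2=M\kappa^2$. One step
of the simultaneous method multiplies $d(x,C)^2$ by at most $1-1/\mu^2$ and costs
$M$ projections. A \emph{single} projection onto a randomly chosen set gives the
same bound in expectation; see \cite{SV} for hyperplanes, \cite{LL} for
half-spaces and \cite{Nedic} for convex sets.

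Sun and Ye \cite{SY} showed that, already for hyperplanes, the cyclic method can
be slower than the random one by a factor of order $M^2$. In the equivalent
language of coordinate descent, they asked whether some deterministic method
comes close to the random one. For linear problems there are now tight bounds for
the cyclic order \cite{YD} and for random permutations \cite{RP}. There is also a
bound for arbitrary orders \cite[Theorem~1.3]{GM}, which requires at least order
$M^2\mu^2$ projections.

The purpose of this paper is to show that one prescribed control nearly attains
the randomized rate for all sufficiently ill-conditioned families of closed and
convex sets at once. A \emph{block} is a list of $b$ indices from $I$. Given
blocks $B_0,B_1,\ldots$ and a divisor $m$ of $b$, we cut $B_k$ into consecutive
strings $J^k_1,\ldots,J^k_{b/m}$ of length $m$ and put
\begin{equation}\label{eq:method}
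x^{k+1}:=T_kx^k,\qquad T_k:=\frac mb\sum_{n=1}^{b/m}\prod_{j\in J_n^k}P_{C_j}.
\end{equation}
The method is block-iterative for $m=1$ and purely sequential for $m=b$.

\begin{theorem}\label{thm:main}
Let $M\geq2$ and $\eta\in(0,1]$. Let $A$ be the least power of two with
$A\geq16M/\eta$, and let $\ell\in\{1,\ldots,\log_2A\}$. There is an explicit
$s$-periodic sequence of blocks of length $b$, depending only on $M$, $\eta$ and
$\ell$, with
\begin{equation}\label{eq:sizes}
b\leq2^{29}\eta^{-3}A^{1/\ell}(\log_2A)^2\qquad\text{and}\qquad s\leq A^{8\ell},
\end{equation}
which has the following property. Let $m$ divide $b$ and put
$k_0:=s\lceil2^{10}ms^3/\eta^2\rceil^3$. Let $C_1,\ldots,C_M$ be closed and
convex subsets of any real Hilbert space with $C\neq\emptyset$, and let
$\{x^k\}_{k=0}^\infty$ be generated by \eqref{eq:method}.
\begin{enumerate}[(i)]
\item For every multiple $k>k_0$ of $s$,
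\begin{equation}
f\Big(\frac1{k-k_0}\sum_{t=k_0}^{k-1}x^t\Big)\leq\frac{(1+\eta)\,m\,d(x^0,C)^2}{k-k_0}.
\end{equation}
\item If the inequality in \eqref{eq:mu} holds over a closed ball which is
centered in $C$ and contains $x^0$, then $x^k\to x^\infty\in C$ and, for all
$k\geq0$,
\begin{equation}\label{eq:rate}
\|x^k-x^\infty\|\leq5\,d(x^0,C)\,e^{-k/(2N)},\qquad N:=(1+\eta)\,m\mu^2+2k_0.
\end{equation}
\end{enumerate}
\end{theorem}

Fix $\eta$ and take $m=1$ and $\ell=\log_2A$. Then $b=O(\log^2M)$ and
$k_0=M^{O(\log M)}$. When $\mu^2$ is large compared with $k_0$, the exponent in
\eqref{eq:rate} is, up to the factor $1+\eta$, the one guaranteed for the fully
simultaneous method. However, an iteration now costs $O(\log^2M)$ projections
instead of $M$. In terms of $\kappa$, the resulting total cost is optimal among
prescribed controls up to a factor $O(\log^2M)$ and the additive term; see
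Proposition~\ref{prop:lower}. The result concerns worst-case complexity. Its
constants are too large for practical use.

The difficulty is that the sets may be chosen after the control, in a space of
arbitrary dimension. They can therefore steer the iterate towards each set just
before that set is used. For linear operators, averages of random products can be
imitated with the help of expander graphs \cite{RV,HPV}, but those arguments rely
on linearity. We use a different mechanism. Each block consists of several
levels, and a level repeats indices which the lower levels use at the same or a
later time. This shows that suitable means of the iterates are close to the sets
which are about to be used, and such means can only move diffusively. Pairwise
independence then turns diffusive motion into a better bound one level down. Each
level replaces the loss roughly by its square root, so $O(\log\log M)$ levels
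suffice.

Section~\ref{sec:prelim} collects estimates which hold for every periodic
control. In Section~\ref{sec:control} we construct the control and prove two
properties of it which do not involve the sets. Section~\ref{sec:rate} contains
the proof of Theorem~\ref{thm:main} and the lower bound. Perturbations are
treated in Section~\ref{sec:pert}.

\section{Preliminaries}\label{sec:prelim}

We write $\av$ for the arithmetic mean over a finite set or over one period. For
a nonempty, closed and convex set $K$ and $x,y\in\Hs$, the metric projection
satisfies
\begin{gather}
\langle x-P_Kx,\,P_Ky-P_Kx\rangle\leq0,\label{eq:vi}\\
\|P_Kx-P_Ky\|^2+\|(x-P_Kx)-(y-P_Ky)\|^2\leq\|x-y\|^2.\label{eq:fne}
\end{gather}
We also use the following fact \cite[Theorem~2.16]{BB}.

\begin{theorem}\label{thm:fejer}
Suppose that $\|x^{k+1}-z\|\leq\|x^k-z\|$ for all $z\in C$ and $k\geq0$, and that
$d(x^k,C)\to0$. Then $x^k\to x^\infty\in C$ and $\|x^k-x^\infty\|\leq2d(x^k,C)$.
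\end{theorem}

Consider method \eqref{eq:method} with blocks $B_t=(i(t,1),\ldots,i(t,b))$. Let
$w_{t,1},\ldots,w_{t,b}$ be the lengths of the $b$ projection steps made in
computing $T_tx^t$. Put
\begin{equation}
g_t:=m\Big(\frac1b\sum_{r=1}^bw_{t,r}^2\Big)^{1/2},\qquad
\rho_t(y):=\Big(\frac1b\sum_{r=1}^bd(y,C_{i(t,r)})^2\Big)^{1/2}.
\end{equation}
The next lemma is a variant of \cite[Lemma~8]{BRZ}. As in the analysis of
incremental subgradient methods \cite{NB}, the comparison point $y$ need not be
feasible. What matters for us is that the error in (ii) is \emph{linear} in
$\rho_t(y)$.

\begin{lemma}\label{lem:step}
For all $t\geq0$ and $x,y\in\Hs$, we have
\begin{enumerate}[(i)]
\item $\|x^{t+1}-x^t\|\leq g_t$ and $\rho_t(x^t)\leq g_t$;
\item $\|x^{t+1}-y\|^2\leq\|x^t-y\|^2-g_t^2/m+2g_t\rho_t(y)$;
\item $\|T_tx-T_ty\|^2+\frac1m\|(x-T_tx)-(y-T_ty)\|^2\leq\|x-y\|^2$.
\end{enumerate}
\end{lemma}

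\begin{proof}
By the Cauchy--Schwarz inequality, the mean square length of the $b/m$ polygonal
paths traced by the strings is at most $g_t^2$. Each path starts at $x^t$ and
meets all the sets of its string. This gives (i).

For a single projection onto $K$, inequality \eqref{eq:vi} yields
\begin{align*}
\|P_Kx-y\|^2&=\|x-y\|^2-\|P_Kx-x\|^2+2\langle P_Kx-x,P_Kx-y\rangle\\
&\leq\|x-y\|^2-\|P_Kx-x\|^2+2\|P_Kx-x\|\,d(y,K).
\end{align*}
We add these inequalities along each string and average over the strings. The
convexity of $\|\cdot\|^2$ and the Cauchy--Schwarz inequality then give (ii).
Statement (iii) follows from \eqref{eq:fne} in the same way.
\end{proof}

Now let the blocks be $s$-periodic. For the $n$th period, $n\geq0$, put
\begin{equation}
G_n:=\Big(\frac1s\sum_{t=ns}^{(n+1)s-1}g_t^2\Big)^{1/2},\qquad
\bar x^n:=\frac1s\sum_{t=ns}^{(n+1)s-1}x^t,\qquad v^n:=x^{(n+1)s}-x^{ns}.
\end{equation}
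Lemma~\ref{lem:step}(i), and Lemma~\ref{lem:step}(ii) with $y=P_Cx^0$, show that
\begin{equation}\label{eq:basic}
\|x^t-x^{ns}\|\leq sG_n\quad(ns\leq t\leq(n+1)s),\qquad
\mathcal G^2:=\sum_{n=0}^\infty G_n^2\leq\frac ms\,d(x^0,C)^2.
\end{equation}
The following lemma says that, after a while, the periods are almost closed
loops.

\begin{lemma}\label{lem:drift}
For every integer $p\geq1$, we have
$\sum_{n\geq p^3}\|v^n\|^2\leq(4ms^3/p)\,\mathcal G^2$.
\end{lemma}

\begin{proof}
Applying Lemma~\ref{lem:step}(iii) along one period, we get
$\|v^{n+1}\|^2+\frac1{ms}\|v^{n+1}-v^n\|^2\leq\|v^n\|^2$. In particular,
$\|v^n\|$ is nonincreasing. Since $\|v^n\|\leq sG_n$, it follows that
\begin{equation}\label{eq:dv}
\sum_{n\geq p^3}\|v^{n+1}-v^n\|^2\leq ms\|v^{p^3}\|^2\leq ms^3\mathcal G^2/p^3.
\end{equation}
The function $\rho_t$ is $1$-Lipschitz. Hence
$\rho_t(x^{ns})\leq g_{ns}+\dots+g_t\leq sG_n$ for $t$ in the $n$th period, and by
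periodicity $\rho_t(x^{ns})\leq sG_n$ for all $t$. Since
$-g^2/m+2g\rho\leq m\rho^2$, Lemma~\ref{lem:step}(ii) with $y=x^{ns}$ gives
$\|x^{(n+p)s}-x^{ns}\|^2\leq pms^3G_n^2$. Writing
$pv^n=x^{(n+p)s}-x^{ns}+\sum_{i=0}^{p-1}(v^n-v^{n+i})$, we obtain
\[
\|v^n\|\leq\sqrt{ms^3/p}\;G_n+\sum_{i=0}^{p-1}\|v^{n+i+1}-v^{n+i}\|.
\]
Take $\ell^2$-norms over $n\geq p^3$. By \eqref{eq:dv}, each of the two terms on
the right contributes at most $\sqrt{ms^3/p}\;\mathcal G$.
\end{proof}

\section{Construction of the control}\label{sec:control}

Let $M,\eta,A,\ell$ be as in Theorem~\ref{thm:main} and put
\begin{equation}
\theta:=\eta/16,\qquad\lambda:=\log_2A,\qquad Q:=A^{1/\ell},\qquad
b_1:=\lceil2^{15}\theta^{-3}\lambda^2Q\rceil.
\end{equation}
If $M<2b_1$, we take $s=1$, $b=M$ and $B_t=(1,\ldots,M)$. We call this the
\emph{trivial case}; it satisfies \eqref{eq:sizes}. For the rest of this section
assume that $M\geq2b_1$.

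Let $h$ be the least integer with $2^h>\ell$. Put
$b_j:=\lceil2^{-j}\theta b_1\rceil$ for $2\leq j\leq h$, and $b:=b_1+\dots+b_h$.
Since $h\leq\lambda\leq\theta b_1/2$, we have
\begin{equation}\label{eq:b}
b_2+\dots+b_h\leq\theta b_1\qquad\text{and}\qquad b\leq(1+\theta)b_1\leq A.
\end{equation}
Split the \emph{slots} $1,\ldots,b$ of a block into sets $S_1,\ldots,S_h$ with
$|S_j|=b_j$, called \emph{levels}. Put
\begin{equation}
s_j:=A^{4(2^j-1)}\quad(0\leq j\leq h),\qquad s:=s_h.
\end{equation}
Then $s_0=1$, $s_j=A^4s_{j-1}^2$, and \eqref{eq:sizes} holds because
$2^h\leq2\ell$. For $r\in S_j$, the index $i(t,r)$ will be $s_j$-periodic in
$t\in\mathbb Z$.

For an $s$-periodic vector-valued function $X$ on $\mathbb Z$, let
\[
(E_jX)(t):=\av_{0\leq n<s/s_j}X(t+ns_j).
\]
Thus $E_j$ is the orthogonal projection onto the $s_j$-periodic functions. It
commutes with shifts, and $E_jE_l=E_j$ for $l\geq j$. With
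$H_j:=\sum_{\tau=1}^{s_j}1/\tau$, define a probability distribution $\nu_j$ of
lags and the corresponding forward mean by
\begin{equation}\label{eq:nu}
\nu_j(\tau):=\frac1{2H_j(\tau+1)}+\frac1{2s_j}\quad(0\leq\tau<s_j),\qquad
(\nu_j\star X)(t):=\sum_{\tau=0}^{s_j-1}\nu_j(\tau)X(t+\tau).
\end{equation}
Let $\delta_1,\ldots,\delta_M$ be the unit vectors of $\mathbb R^M$ and let
$u:=(1/M,\ldots,1/M)$. Inequalities in $\mathbb R^M$ are componentwise. Once the
first $j$ levels have been filled, we put
\[
\Lambda_j(t):=\frac1b\sum_{r\in S_1\cup\dots\cup S_j}\delta_{i(t,r)}.
\]
The components of this vector add up to
$\sigma_j:=(b_1+\dots+b_j)/b\in[\frac12,1]$.

Let $\F$ be the field with $A$ elements, identified in any way with
$\{0,\ldots,A-1\}$. We fill the levels $j=1,\ldots,h$ successively, each in two
steps.

\medskip\noindent\textbf{Step 1: the menus.}
For $0\leq p<s_{j-1}$, consider the probability vector
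\[
u\quad\text{if }j=1,\qquad\qquad
\frac u2+\frac{(\nu_{j-1}\star\Lambda_{j-1})(p)}{2\sigma_{j-1}}\quad\text{if }j\geq2.
\]
Round its components up or down to multiples of $1/A$ so that their sum remains
one. Call the result $\pi_j(p)$ and extend $\pi_j$ periodically with period
$s_{j-1}$. Since $1/A\leq\theta/M$, we have
\begin{equation}\label{eq:pi}
\pi_1\geq(1-\theta)u,\qquad
\tfrac14(u+\nu_{j-1}\star\Lambda_{j-1})\leq\pi_j\leq u+\nu_{j-1}\star\Lambda_{j-1}
\quad(j\geq2).
\end{equation}
Fix a \emph{menu} $\varphi_{j,p}\colon\F\to I$ whose values have the distribution
$\pi_j(p)$, that is, $\av_{c\in\F}\delta_{\varphi_{j,p}(c)}=\pi_j(p)$.

\medskip\noindent\textbf{Step 2: the schedule.}
Here we use the standard affine construction of pairwise independent variables;
compare \cite{CW}. Define the integer $d$ by $A^d=As_{j-1}$. Since $b_j\leq A$, we
can give distinct labels $\psi(p,r)\in\F^d$ to the pairs $(p,r)$ with
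$0\leq p<s_{j-1}$ and $r\in S_j$. Write $t\in\{0,\ldots,s_j-1\}$ as
\begin{equation}\label{eq:digits}
t=p+s_{j-1}\zeta+As_{j-1}\xi,\qquad
0\leq p<s_{j-1},\quad0\leq\zeta<A,\quad0\leq\xi<A^{d+2}.
\end{equation}
Identify the possible values of $\xi$ with the triples
$(\alpha,\beta,\gamma)\in\F\times\F\times\F^d$. Let $\alpha^*:=\alpha$ if
$\alpha\neq0$, and $\alpha^*:=1$ otherwise. For $r\in S_j$, let $c\in\F$ be the
unique solution of
\begin{equation}\label{eq:hash}
\zeta=\alpha^*c+\beta+\gamma\cdot\psi(p,r).
\end{equation}
Set $i(t,r):=\varphi_{j,p}(c)$; we say that slot $r$ \emph{uses entry $c$} at time
$t$. Extend these definitions with period $s_j$. This completes the construction.

\medskip
For fixed $p$, $r$ and $\xi$, equation \eqref{eq:hash} is a bijection between
$\zeta$ and $c$. Consequently,
\begin{equation}\label{eq:marg}
E_{j-1}\Lambda_j=\Lambda_{j-1}+(b_j/b)\,\pi_j\qquad(2\leq j\leq h).
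\end{equation}
For the same reason, and because $\pi_1>0$, every index occurs in some block
during each time interval $[nA,(n+1)A)$.

The menus of level $j+1$ were built from the first $j$ levels only. We first show
that, on average, they dominate the upcoming indices of \emph{all} the levels.

\begin{lemma}\label{lem:dom}
For $1\leq j<h$, we have $\nu_j\star E_j\Lambda_h\leq9\pi_{j+1}$.
\end{lemma}

\begin{proof}
Regard $\nu_j$ as a measure on $\mathbb Z/s_j\mathbb Z$. Write $\nu_j=(q+U)/2$,
where $q(\tau)=1/(H_j(\tau+1))$ and $U$ is uniform. If
$\tau,\tau',\tau''\in[0,s_j)$ and $\tau\equiv\tau'+\tau''$, then
$\tau+1\leq(\tau'+1)+(\tau''+1)$, so that
\[
(\tau+1)\,q(\tau')q(\tau'')\leq\big(q(\tau')+q(\tau'')\big)/H_j.
\]
Summing over $\tau'$ gives $q*q\leq2q$ for the cyclic convolution. Hence
\begin{equation}\label{eq:conv}
\nu_j*\nu_j=\tfrac14(q*q+3U)\leq\tfrac32\nu_j.
\end{equation}
Next, let $l\geq j$. Every nonincreasing probability distribution $q'$ on
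$\{0,1,\ldots\}$ satisfies $\sum_{n\geq1}q'(\tau+ns_j)\leq1/s_j$. Since also
$H_l\geq H_j$, the reduction of $\nu_l$ modulo $s_j$ is at most
$q/2+U\leq2\nu_j$.

For $j\leq l\leq h$, put $X_l:=E_j\Lambda_l$. This function is nonnegative and
$s_j$-periodic. By \eqref{eq:marg} and \eqref{eq:pi}, for $l<h$,
\[
X_{l+1}\leq X_l+\frac{b_{l+1}}b(u+\nu_l\star X_l)
\leq X_l+\frac{b_{l+1}}b(u+2\nu_j\star X_l).
\]
Let $Y_l:=u+\nu_j\star X_l$. By \eqref{eq:conv}, $Y_{l+1}\leq(1+3b_{l+1}/b)Y_l$.
Therefore \eqref{eq:b} and \eqref{eq:pi} yield
$Y_h\leq e^{3\theta}Y_j\leq4e^{3\theta}\pi_{j+1}\leq9\pi_{j+1}$.
\end{proof}

An \emph{item} of level $j$ is a triple $\iota=(p,r,c)$ with $0\leq p<s_{j-1}$,
$r\in S_j$ and $c\in\F$. Let $\mathcal T_\iota$ be the set of times
$t\in\{0,\ldots,s-1\}$ with $t\equiv p\pmod{s_{j-1}}$ at which slot $r$ uses entry
$c$. For fixed $r$, these sets partition $\{0,\ldots,s-1\}$ into parts of equal
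size.

The second property says that $\mathcal T_\iota$ is a good sample of the residue
class of $p$. Its proof uses a dyadic decomposition, in the manner of the
classical Rademacher--Menshov inequality.

\begin{lemma}\label{lem:quad}
Let $1\leq j\leq h$ and $L_j:=\log_2(As_{j-1})$. Let $X\colon\mathbb Z\to\Hs$ be
$s$-periodic, and put $z:=E_jX$ and $V(\tau):=\av_t\|z(t+\tau)-z(t)\|^2$. Then
\begin{equation}\label{eq:quad}
\av_{\iota=(p,r,c)}\Big\|\av_{t\in\mathcal T_\iota}X(t)-(E_{j-1}X)(p)\Big\|^2
\leq\frac{L_j}{2b_j}\sum_{l=0}^{L_j-1}2^{-l}V(2^l),
\end{equation}
where $\iota$ runs over the items of level $j$.
\end{lemma}

\begin{proof}
Write $L=L_j$ and denote the vector inside the norm by $\epsilon_\iota$. It does
not change if $X$ is replaced by $z$, because $\mathcal T_\iota$ is a union of
residue classes modulo $s_j$.

Let $\mathcal D$ be the family of dyadic subintervals of $\{0,\ldots,2^L-1\}$ with
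at least two points. For $D\in\mathcal D$, let $\chi_D$ equal $-1$ on the left
half of $D$, $1$ on the right half, and $0$ elsewhere. For each $\xi$ as in
\eqref{eq:digits}, the Haar expansion reads
\[
z(2^L\xi+n)=\bar z(\xi)+\sum_{D\in\mathcal D}\chi_D(n)\,z_D(\xi),\qquad0\leq n<2^L.
\]
Here $\bar z(\xi)$ is the mean of $z(2^L\xi+\cdot)$, and $2z_D(\xi)$ is its mean
over the right half of $D$ minus its mean over the left half. If $|D|=2^{l+1}$,
convexity gives
\[
\|z_D(\xi)\|^2\leq\tfrac14\,2^{-l}\sum_{n\in D}\|z(2^L\xi+n+2^l)-z(2^L\xi+n)\|^2.
\]
Hence
\begin{equation}\label{eq:haar}
\av_\xi\sum_{D\in\mathcal D}\|z_D(\xi)\|^2\leq\frac{2^L}4\sum_{l=0}^{L-1}2^{-l}V(2^l).
\end{equation}

The vector $\chi(n):=(\chi_D(n))_{D}\in\mathbb R^{\mathcal D}$ has squared
Euclidean norm $L$. For an item $\iota=(p,r,c)$, let $\zeta_\iota(\xi)$ be the
right-hand side of \eqref{eq:hash}, and put
\[
Z_\iota(\xi):=\chi\big(p+s_{j-1}\zeta_\iota(\xi)\big)-\av_{\zeta\in\F}\chi(p+s_{j-1}\zeta).
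\]
For each $\xi$, slot $r$ uses entry $c$ at exactly one time with the given $p$.
Thus the terms $\bar z(\xi)$ cancel in $\epsilon_\iota$, and
\begin{equation}\label{eq:adj}
\epsilon_\iota=\av_\xi\sum_{D\in\mathcal D}Z_\iota(\xi)_D\,z_D(\xi).
\end{equation}
We claim that, for all real numbers $y_\iota$,
\begin{equation}\label{eq:bessel}
\av_\xi\Big|\sum_\iota y_\iota Z_\iota(\xi)\Big|^2\leq2L\sum_\iota y_\iota^2.
\end{equation}
Suppose that $\iota$ and $\iota'$ have different pairs $(p,r)$. Their labels
differ, so for each fixed $\alpha$ the pair $(\zeta_\iota,\zeta_{\iota'})$ is
uniformly distributed on $\F^2$. Hence
$\av_\xi\langle Z_\iota,Z_{\iota'}\rangle=0$. It therefore suffices to prove
\eqref{eq:bessel} for the $A$ items with a common pair $(p,r)$.

Assume for a moment that $\alpha^*$ is uniformly distributed on
$\F\setminus\{0\}$. For two distinct such items, $(\zeta_\iota,\zeta_{\iota'})$ is
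then uniformly distributed on the pairs of distinct elements of $\F$. Their Gram
matrix thus has a constant diagonal entry $w\leq L$ and off-diagonal entries
$-w/(A-1)$. Its largest eigenvalue is at most $LA/(A-1)$. The actual distribution
of $\alpha^*$ is at most $2(A-1)/A$ times the uniform one. This proves
\eqref{eq:bessel}.

Formula \eqref{eq:adj} is the adjoint of the operator estimated in
\eqref{eq:bessel}, applied to each coordinate in an orthonormal basis of the span
of the values of $z$. Hence
$\sum_\iota\|\epsilon_\iota\|^2\leq2L\av_\xi\sum_D\|z_D(\xi)\|^2$. There are
$2^Lb_j$ items, so \eqref{eq:quad} follows from \eqref{eq:haar}.
\end{proof}

\section{Convergence rate of the string averaging method}\label{sec:rate}

For a random block which is independent of $x^t$, the expectation of
$\rho_t(x^t)^2$ is $f(x^t)$. The following proposition is our deterministic
substitute for this identity.

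\begin{proposition}\label{prop:period}
For the blocks of Section~\ref{sec:control}, every sequence generated by
\eqref{eq:method} satisfies
\begin{equation}
\sqrt{f(\bar x^n)}\leq(1+2\theta)\big(G_n+\|v^n\|\big),\qquad n=0,1,2,\ldots.
\end{equation}
\end{proposition}

\begin{proof}
In the trivial case this is Lemma~\ref{lem:step}(i). Otherwise we may assume by
periodicity that $n=0$. Write $G:=G_0$, $v:=v^0$ and $\Gamma:=G+\|v\|$.

Let $X$ be the $s$-periodic function with $X(t)=x^t$ for $0\leq t<s$. In this
proof the subscript of $g_t$ is also read modulo $s$, so that $\av_tg_t^2=G^2$.
Put $z_j:=E_jX$; thus $z_0\equiv\bar x^0$ and $z_h=X$. Let
$\mathbf d(y):=(d(y,C_i)^2)_{i\in I}\in\mathbb R^M$, so that
$\rho_t(y)^2=\langle\Lambda_h(t),\mathbf d(y)\rangle$. Define
\begin{equation}
a_j:=\Big(\av_t\big\langle\pi_{j+1}(t),\mathbf d(z_j(t))\big\rangle\Big)^{1/2}
\quad(0\leq j<h),\qquad a_h:=AG.
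\end{equation}
In Steps 1--3 we fix $1\leq j\leq h$ and estimate $a_{j-1}$ in terms of $a_j$.

\textbf{Step 1.} Let $R_\tau^2:=\av_t\rho_{t+\tau}(z_j(t))^2$. We show that
\begin{equation}\label{eq:R}
\sum_{\tau=0}^{s_j-1}\nu_j(\tau)R_\tau^2\leq9a_j^2.
\end{equation}
Since $z_j$ is $s_j$-periodic, the left-hand side equals
$\av_t\langle(\nu_j\star E_j\Lambda_h)(t),\mathbf d(z_j(t))\rangle$. For $j<h$ the
claim therefore follows from Lemma~\ref{lem:dom}.

Let $j=h$. Take $t$ in an interval $K=[nA,(n+1)A)\subseteq[0,s)$ and $i\in I$.
The index $i$ occurs in $B_{t'}$ for some $t'\in K$. By Lemma~\ref{lem:step}(i)
and $b\leq A$,
\[
d(x^t,C_i)\leq\|x^t-x^{t'}\|+\sqrt b\,\rho_{t'}(x^{t'})
\leq2\sqrt A\,\Big(\sum_{k\in K}g_k^2\Big)^{1/2}.
\]
Squaring and averaging over $t$ gives $R_\tau^2\leq4A^2G^2$ for every $\tau$. This
proves \eqref{eq:R}.

\textbf{Step 2.} Let $V(\tau):=\av_t\|z_j(t+\tau)-z_j(t)\|^2$. We show that
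\begin{equation}\label{eq:diff}
\sum_{l=0}^{L_j-1}2^{-l}V(2^l)\leq24H_jGa_j+2L_jG\|v\|.
\end{equation}
Let $y$ lie in the convex hull of $x^0,\ldots,x^{s-1}$. By \eqref{eq:basic},
$\|x^0-y\|\leq sG$, and hence $\|x^0-y\|^2\leq\|x^s-y\|^2+2sG\|v\|$. Combined with
Lemma~\ref{lem:step}(ii), this gives
\[
\|X(t+1)-y\|^2\leq\|X(t)-y\|^2+2g_t\rho_t(y)+e(t)\qquad(t\in\mathbb Z),
\]
where $e(t):=2sG\|v\|$ if $t\equiv-1\pmod s$, and $e(t):=0$ otherwise. Apply this
inequality at the times $t,\ldots,t+n-1$ with the fixed point $y=z_j(t)$, and then
average over $t$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cloud}
\av_t\|X(t+n)-z_j(t)\|^2\leq\av_t\|X(t)-z_j(t)\|^2+2G\sum_{\tau=0}^{n-1}R_\tau+2nG\|v\|.
\end{equation}
The function $X-z_j$ is orthogonal to every $s_j$-periodic function. So the
left-hand side of \eqref{eq:cloud} equals $\av_t\|X(t)-z_j(t)\|^2+V(n)$. The first
terms on the two sides cancel, and we obtain
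\[
V(n)\leq2G\sum_{\tau=0}^{n-1}R_\tau+2nG\|v\|.
\]
We have $2^{L_j}\leq s_j$. For $\tau<s_j$, definition \eqref{eq:nu} gives
$\sum_{l:\,2^l>\tau}2^{-l}\leq2/(\tau+1)\leq4H_j\nu_j(\tau)$. Thus the left-hand
side of \eqref{eq:diff} is at most
$8H_jG\sum_\tau\nu_j(\tau)R_\tau+2L_jG\|v\|$. By \eqref{eq:R}, the last sum is at
most $3a_j$.

\textbf{Step 3.} For an item $\iota=(p,r,c)$ of level $j$, put
$C_\iota:=C_{\varphi_{j,p}(c)}$ and $y_\iota:=\av_{t\in\mathcal T_\iota}x^t$. By
the definition of the menus, $a_{j-1}^2=\av_\iota d(z_{j-1}(p),C_\iota)^2$. For
$t\in\mathcal T_\iota$ we have $C_{i(t,r)}=C_\iota$. The convexity of
$d(\cdot,C_\iota)^2$ and Lemma~\ref{lem:step}(i) therefore give
\[
\av_\iota d(y_\iota,C_\iota)^2\leq\av_t\frac1{b_j}\sum_{r\in S_j}d(X(t),C_{i(t,r)})^2
\leq\frac b{b_j}\,G^2.
\]
Note that $L_j\leq2^{j+1}\lambda$ and $H_j\leq1+\ln s_j\leq2^{j+2}\lambda$. Hence
Lemma~\ref{lem:quad} and \eqref{eq:diff} give
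\[
\av_\iota\|y_\iota-z_{j-1}(p)\|^2\leq\frac{4^j\lambda^2}{b_j}\,G\,\big(96a_j+4\|v\|\big).
\]
By Minkowski's inequality we conclude that, for every number $K\geq1$,
\begin{equation}\label{eq:rec}
a_j\leq K\Gamma\quad\Longrightarrow\quad
a_{j-1}\leq\Big(\sqrt{b/b_j}+10\cdot2^j\lambda\sqrt{K/b_j}\Big)\Gamma.
\end{equation}

\textbf{Step 4.} Put $K_j:=8^j\theta^{-1/2}Q^{2^j-1}$. We prove by downward
induction that $a_j\leq K_j\Gamma$ for $j=h,\ldots,1$. For $j=h$ this holds because
$A=Q^\ell\leq Q^{2^h-1}$. For $2\leq j\leq h$, we use $b\leq2b_1$ and
$b_j\geq2^{-j}\theta b_1\geq2^{15-j}\theta^{-2}\lambda^2Q$ to get
\begin{gather*}
\sqrt{b/b_j}\leq(2^{j+1}/\theta)^{1/2}\leq\tfrac12K_{j-1},\\
10\cdot2^j\lambda\sqrt{K_j/b_j}\leq
80\cdot2^{-15/2}\,8^{j-1}\theta^{3/4}Q^{2^{j-1}-1}\leq\tfrac12K_{j-1}.
\end{gather*}
So \eqref{eq:rec} completes the induction. One more application of
\eqref{eq:rec}, with $j=1$, yields
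\[
a_0\leq\big(\sqrt{1+\theta}+\tfrac{20}{64}\theta^{5/4}\big)\Gamma\leq(1+\theta)\Gamma.
\]
Finally, $(1-\theta)f(\bar x^0)\leq a_0^2$ by \eqref{eq:pi}, and
$(1+\theta)/\sqrt{1-\theta}\leq1+2\theta$ for $\theta\leq1/16$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $p:=\lceil4ms^3/\theta^2\rceil$, so that $k_0=sp^3$. By
Proposition~\ref{prop:period}, Lemma~\ref{lem:drift} and Minkowski's inequality,
\begin{equation}\label{eq:sumf}
\Big(\sum_{n\geq p^3}f(\bar x^n)\Big)^{1/2}\leq(1+2\theta)(1+\theta)\,\mathcal G.
\end{equation}
Observe that $(1+2\theta)^2(1+\theta)^3\leq e^{7\theta}\leq2^\eta\leq1+\eta$.
Statement (i) now follows from \eqref{eq:sumf}, \eqref{eq:basic} and the convexity
of $f$.

We turn to (ii). By Lemma~\ref{lem:step}(ii), the distance from $x^k$ to each
point of $C$ is nonincreasing. Hence all the iterates and all the means
$\bar x^n$ stay in the given ball. Put $d_n:=d(x^{ns},C)$. By \eqref{eq:mu} and
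\eqref{eq:basic}, $d_n\leq\mu\sqrt{f(\bar x^n)}+sG_n$. Using this for $n\geq p^3$
and $d_n\leq d_0$ for $n<p^3$, we get
\begin{align*}
s\sum_{n=0}^\infty d_n^2
&\leq k_0d_0^2+m\big((1+2\theta)(1+\theta)\mu+s\big)^2d_0^2\\
&\leq\big(k_0+(1+\eta)m\mu^2+(1+1/\theta)ms^2\big)d_0^2\leq Nd_0^2.
\end{align*}
The control is periodic, so the same argument applies with $x^{ns}$ in place of
$x^0$. With $\Sigma_n:=\sum_{i\geq n}d_i^2$ and $\gamma:=N/s\geq2$, this gives
$\Sigma_n\leq\gamma d_n^2=\gamma(\Sigma_n-\Sigma_{n+1})$. Consequently,
$\Sigma_n\leq\gamma e^{-n/\gamma}d_0^2$.

Since $d_n$ is nonincreasing,
$\lceil\gamma\rceil d_n^2\leq\Sigma_{n+1-\lceil\gamma\rceil}$ for
$n\geq\lceil\gamma\rceil-1$. Hence $d_n^2\leq e^{1-n/\gamma}d_0^2$ for these $n$,
and for smaller $n$ this inequality is obvious. Taking $n=\lfloor k/s\rfloor$, we
obtain $d(x^k,C)^2\leq e^{3/2-k/N}d_0^2$. Theorem~\ref{thm:fejer} and
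$2e^{3/4}<5$ give \eqref{eq:rate}.
\end{proof}

\subsection{Optimality and comparison with other controls}

An elementary example shows that the term $M\kappa^2$ is unavoidable.

\begin{proposition}\label{prop:lower}
Let $M\geq2$, $\kappa\geq2$ and $k\geq1$. Consider any prescribed control in
\eqref{eq:DSA} and put $W:=\sum_{t<k}\sum_n\omega_n^t|J_n^t|$. There are $M$ lines
in $\mathbb R^2$ with $C=\{0\}$, which form a $\kappa$-linearly regular family
over $\mathbb R^2$, and a point $x^0\neq0$ such that
\begin{equation}
d(x^k,C)\geq e^{-6W/(M\kappa^2)}\,d(x^0,C).
\end{equation}
\end{proposition}

\begin{proof}
Count each occurrence of an index in the first $k$ iterations with the weight of
its string. Some index $i_0$ has total weight at most $W/M$. Choose unit vectors
$e_0,e_1$ at the angle $\vartheta\leq\pi/3$ given by
$\sin(\vartheta/2)=1/\kappa$. Let $C_{i_0}:=\mathbb Re_1$, let
$C_i:=\mathbb Re_0$ for $i\neq i_0$, and let $x^0:=e_0$. Every line through the
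origin makes an angle of at least $\vartheta/2$ with one of these two lines. Hence
the family is $\kappa$-linearly regular.

The convex cone generated by $e_0$ and $e_1$ is invariant under all the
projections. On this cone,
\[
\langle P_{C_{i_0}}x,e_0\rangle=\cos\vartheta\,\langle x,e_1\rangle
\geq\cos^2\vartheta\,\langle x,e_0\rangle,
\]
while the other projections preserve $\langle x,e_0\rangle$. By the inequality
between the weighted arithmetic and geometric means,
$\|x^k\|\geq\langle x^k,e_0\rangle\geq(\cos\vartheta)^{2W/M}$. It remains to note
that $\cos\vartheta=1-2/\kappa^2\geq e^{-3/\kappa^2}$ for $\kappa\geq2$.
\end{proof}

The number $W$ never exceeds the number of projections made. So every prescribed
control needs, in the worst case, at least $\frac16M\kappa^2\ln(1/\varepsilon)$
projections to reduce $d(x^k,C)$ by a factor $\varepsilon$. If all the strings
have length one, then $W=k$. Thus a block-iterative method needs that many
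\emph{iterations}, however large its blocks are. In particular, the simultaneous
method does need order $M^2\kappa^2$ projections. Moreover, for $m=1$ and
$M\kappa^2\geq k_0$, the number of iterations in Theorem~\ref{thm:main} is optimal
among prescribed block-iterative methods up to an absolute constant.
Table~\ref{table} summarizes the costs.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Control}&\textbf{Source}&\textbf{Projections}\\
\hline
Cyclic or simultaneous&\cite[Table~1]{BRZ}&$M^2\kappa^2$\\
Random (in expectation)&\cite{Nedic}&$M\kappa^2$\\
\hline
Block-iterative: $m=1$, $\ell=\log_2A$&Theorem~\ref{thm:main}&$M\kappa^2\log^2M+M^{O(\log M)}$\\
Sequential: $m=b$, $\ell=\log_2A$&Theorem~\ref{thm:main}&$M\kappa^2\log^4M+M^{O(\log M)}$\\
Polynomial period: $m=1$, $\ell$ fixed&Theorem~\ref{thm:main}&$M^{1+1/\ell}\kappa^2\log^2M+M^{O(\ell)}$\\
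\hline
Any prescribed control ($\kappa\geq2$)&Proposition~\ref{prop:lower}&at least $M\kappa^2$\\
\hline
\end{tabular}
\caption{Projections needed to reduce the distance to $C$ by a factor
$\varepsilon\leq1/2$ for $\kappa$-linearly regular families. Absolute constants
and the factor $\log(1/\varepsilon)$ are omitted, and $\eta=1$.}
\label{table}
\end{table}

\begin{remark}
For a consistent system of $M$ linear equations with unit rows and smallest
positive singular value $\sigma$, one may take $\mu^2=M/\sigma^2$. The case $m=b$
is then the Kaczmarz method with a fixed periodic order of the rows. Its cost
matches the randomized bound of \cite{SV} up to a factor $O(\log^4M)$ and the
additive term $M^{O(\log M)}$. In this sense the question of \cite{SY} has a
positive answer, and the answer remains positive for linear inequalities and for
arbitrary closed and convex sets.
\end{remark}

\begin{remark}
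We do not know whether the logarithmic factors can be removed for general convex
sets, or whether they can be combined with a polynomial period.
Proposition~\ref{prop:lower} concerns only prescribed controls in \eqref{eq:DSA}.
It says nothing about adaptive controls, extrapolation or momentum.
\end{remark}

\section{Perturbation resilience and superiorization}\label{sec:pert}

The operators in \eqref{eq:method} are nonexpansive and are fixed in advance.
Hence the argument of \cite[Theorem~11]{BRZ} carries the new rate over to inexact
orbits. We include it for completeness.

\begin{corollary}\label{cor:pert}
Let $T_k$, $s$ and $N$ be as in Theorem~\ref{thm:main}. Suppose that
$\|x^{k+1}-T_kx^k\|\leq e_k$, where $\sum_ke_k<\infty$, and put
$R:=d(x^0,C)+\sum_ke_k$. Assume that the inequality in \eqref{eq:mu} holds over
the closed ball $B(P_Cx^0,R)$. Then $x^k\to x^\infty\in C$. Moreover, for every
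multiple $i\geq0$ of $s$ and every $k\geq i$,
\begin{equation}
\|x^k-x^\infty\|\leq5R\,e^{-(k-i)/(2N)}+2\sum_{t\geq i}e_t.
\end{equation}
In particular, this applies to the superiorized method
$x^{k+1}:=T_k(x^k-\beta_kw^k)$ with $e_k=\beta_k\|w^k\|$, whenever the
$\beta_k\geq0$ are summable and the $w^k\in\Hs$ are bounded.
\end{corollary}

\begin{proof}
Let $\varepsilon_i:=\sum_{t\geq i}e_t$, and let $x_i^k:=T_{k-1}\cdots T_ix^i$ be
the exact orbit started at $x^i$. By nonexpansivity, $x^i\in B(P_Cx^0,R)$ and
$\|x^k-x_i^k\|\leq\varepsilon_i$. Since $s$ divides $i$,
Theorem~\ref{thm:main}(ii) provides a point $x_i^\infty\in C$ with
\[
\|x^k-x_i^\infty\|\leq5R\,e^{-(k-i)/(2N)}+\varepsilon_i.
\]
As $\varepsilon_i\to0$, the sequence $\{x^k\}$ is Cauchy. Its limit satisfies
$\|x^\infty-x_i^\infty\|\leq\varepsilon_i$. This shows that $x^\infty\in C$ and
proves the estimate. For the superiorized method, nonexpansivity gives
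$\|x^{k+1}-T_kx^k\|\leq\beta_k\|w^k\|$.
\end{proof}

\small
\begin{thebibliography}{99}

\bibitem{BRZ} C. Bargetz, S. Reich, R. Zalas, Convergence properties of dynamic
string averaging projection methods in the presence of perturbations,
\emph{Numer. Algorithms} 77 (2018), 185--209. Results are numbered as in the
arXiv version.

\bibitem{BB} H. H. Bauschke, J. M. Borwein, On projection algorithms for solving
convex feasibility problems, \emph{SIAM Rev.} 38 (1996), 367--426.

\bibitem{BT} A. Beck, M. Teboulle, Convergence rate analysis and error bounds for
projection algorithms in convex feasibility problems, \emph{Optim. Methods
Softw.} 18 (2003), 377--394.

\bibitem{CW} J. L. Carter, M. N. Wegman, Universal classes of hash functions,
\emph{J. Comput. System Sci.} 18 (1979), 143--154.

\bibitem{CEH} Y. Censor, T. Elfving, G. T. Herman, Averaging strings of
sequential iterations for convex feasibility problems, in: \emph{Inherently
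Parallel Algorithms in Feasibility and Optimization and Their Applications},
Elsevier, 2001, 101--113.

\bibitem{CZ} Y. Censor, A. J. Zaslavski, Convergence and perturbation resilience
of dynamic string-averaging projection methods, \emph{Comput. Optim. Appl.} 54
(2013), 65--76.

\bibitem{GM} J. Gaitonde, E. Mossel, Comparison theorems for the mixing times of
systematic and random scan dynamics, arXiv:2410.11136.

\bibitem{HPV} W. M. Hoza, E. Pyne, S. Vadhan, Pseudorandom generators for
unbounded-width permutation branching programs, in: \emph{Proc. ITCS 2021}.

\bibitem{KRZ} V. I. Kolobov, S. Reich, R. Zalas, Weak, strong, and linear
convergence of a double-layer fixed point algorithm, \emph{SIAM J. Optim.} 27
(2017), 1431--1458.

\bibitem{LL} D. Leventhal, A. S. Lewis, Randomized methods for linear
constraints: convergence rates and conditioning, \emph{Math. Oper. Res.} 35
(2010), 641--654.

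\bibitem{Nedic} A. Nedi\'c, Random projection algorithms for convex set
intersection problems, in: \emph{Proc. 49th IEEE Conference on Decision and
Control}, 2010, 7655--7660.

\bibitem{NB} A. Nedi\'c, D. P. Bertsekas, Incremental subgradient methods for
nondifferentiable optimization, \emph{SIAM J. Optim.} 12 (2001), 109--138.

\bibitem{RV} E. Rozenman, S. Vadhan, Derandomized squaring of graphs, in:
\emph{Proc. APPROX/RANDOM 2005}, 436--447.

\bibitem{SV} T. Strohmer, R. Vershynin, A randomized Kaczmarz algorithm with
exponential convergence, \emph{J. Fourier Anal. Appl.} 15 (2009), 262--278.

\bibitem{SY} R. Sun, Y. Ye, Worst-case complexity of cyclic coordinate descent:
$O(n^2)$ gap with randomized version, \emph{Math. Program.} 185 (2021), 487--520.

\bibitem{RP} \emph{Tight complexity of randomly permuted coordinate descent},
arXiv:2612.09654.

\bibitem{YD} R. Yu, J. Diakonikolas, Tight convergence bounds for the classical
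Kaczmarz method, arXiv:2609.32034.

\end{thebibliography}

\end{document}
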